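# Permutation codes, unique decodability and a McMillan-type inequality for drawing without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a code made of partial permutations of $[k]$ is prefix-free, then the densities of its codewords in the different lengths sum to at most 1. We ask how large this sum can be if the code is only uniquely decodable. For codewords of length at most $L$ we bound it by $1+C(\frac1k+\frac1{k-1}+\dots+\frac1{k-L+1})$, with $C$ an absolute constant. This is $1+o(1)$ if $L=o(k)$, and always $O(\log k)$. An example derived from a code of Shor shows that the bound 1 fails for every $k\ge15$. Our inequality holds for drawing without replacement from any urn. It implies that every uniquely decodable code with words of length at most $L$, over any finite alphabet, splits into $O(\log L)$ parts, each of which becomes prefix-free when the symbols inside its words are rearranged. We do not decide whether the logarithms are needed. For codes made of full permutations of lengths at most $k$, the largest sum of densities is $k-\ln k+O(1)$.

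## I. Introduction

In rank modulation [8], a group of flash memory cells stores data in the relative order of its charges, so a stored word has no repeated symbol. With this application in mind, Visk and Riet [15] considered source codes whose codewords are partial permutations of $[k]$. They replaced the Kraft sum by the *permutation constant* $P_c$, in which a codeword of length $l$ has weight $1/(k(k-1)\cdots(k-l+1))$, and showed that $P_c\le1$ for prefix-free codes. They left open whether inequalities of this kind extend to notions of unique decodability. For classical codes that extension is McMillan's theorem [12].

Here we ask how large $P_c$ can be for a uniquely decodable code. Suppose the codewords have length at most $L$. McMillan's theorem gives $P_c\le k^L/(k(k-1)\cdots(k-L+1))$, which is bounded only if $L=O(\sqrt k)$. Counting each length separately gives $P_c\le L$. Comparisons between drawing with and without replacement [5] do not help for long words, because the alphabet is as large as the urn. We know of no better general bound in the literature.

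The question is tied to the conjecture that every uniquely decodable code can be made prefix-free by rearranging the symbols in each word [2], [13]. Shor [14] refuted it with 16 words of the form $a^iba^j$ of length at most 15, and Cordero [3] found further counterexamples. De Felice, Gilburg, Perrin and Reutenauer [4] recently presented a counterexample which is a finite maximal code. On the positive side, Hansel [7] showed that for words of the form $a^iba^j$ the conjecture fails by at most a constant factor. Kraizberg [10] matches any finite binary code with a prefix-free one in a certain weighted count of the words of each length, though not word by word.

Our main result, Theorem V.1, gives
$$P_c\le 1+C\Big(\frac1k+\frac1{k-1}+\dots+\frac1{k-L+1}\Big).$$
Thus McMillan's inequality holds asymptotically if $L=o(k)$. It holds up to a constant factor if $L/k$ is bounded away from 1, and up to a factor $O(\log k)$ in all cases. We then show that the exact inequality fails, for both kinds of permutation code defined in [15]. Finally we deduce that, for arbitrary uniquely decodable codes, the rearrangement conjecture fails by at most a factor logarithmic in the word length.

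## II. Notation

Write $[k]:=\{1,\dots,k\}$, $\;(x)_j:=x(x-1)\cdots(x-j+1)$ and $H_k:=1+\frac12+\dots+\frac1k$. The size of a set or multiset $M$ is $\#M$.

Alphabets are finite, and $A^+$ is the set of non-empty words over $A$. A word $w$ has length $|w|$ and contains the symbol $a$ exactly $|w|_a$ times. Every word counts as a prefix of itself.

As in [15], $T_k$ is the set of non-empty words over $[k]$ with no repeated symbol, called *partial permutations*. There are $(k)_l$ of them of length $l$. The permutations of $[l]$, written as words, form the set $\mathbb S_l$, and $\mathbb T_k:=\mathbb S_1\cup\dots\cup\mathbb S_k$.

## III. Codes, unique decodability and urns

We identify a *code* with its set of codewords $X\subseteq A^+$. It is *uniquely decodable* (UD) if no word has two different factorisations into codewords. It is *prefix-free* if no codeword is a prefix of another.

Put $X^2:=\{uv\mid u,v\in X\}$. If $X$ is UD, then so is $X^2$, and each word of $X^2$ comes from exactly one pair $(u,v)$.

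**Definition III.1.** An *urn* is a finite multiset $M$ of symbols. Let $n=\#M$ and let $M(a)$ be the multiplicity of $a$. The *weight* of a word $w$ with $|w|\le n$ is
$$\mu_M(w):=\frac{\prod_a (M(a))_{|w|_a}}{(n)_{|w|}}.$$
Longer words have weight 0. The weight of a code is $P_M(X):=\sum_{w\in X}\mu_M(w)$.

If the urn is emptied in a uniformly random order, then $\mu_M(w)$ is the probability that the resulting word begins with $w$. So $P_M(X)$ is the expected number of its prefixes that lie in $X$. In particular a prefix-free code, such as a set of words of one length, has weight at most 1. Note also that rearranging a word does not change its weight.

## IV. Permutation codes

**Definition IV.1** ([15]). A *permutation code* is an injection $c$ from a source alphabet $S$ into $T_k$ or, more restrictively, into $\mathbb T_k$. If it has $a_l$ codewords of length $l$, then its *permutation constant* is, respectively,
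$$P_c:=\sum_{l=1}^k\frac{a_l}{(k)_l}\qquad\text{or}\qquad \mathbb P_c:=\sum_{l=1}^k\frac{a_l}{l!}.$$

Thus $P_c=P_{[k]}(c(S))$ is the weight for an urn of $k$ distinct symbols. Every other urn reduces to this case.

**Lemma IV.1.** *Let $X$ be UD and let $M$ be an urn of size $n$. There is a UD code $\tilde X\subseteq T_n$, using only lengths that occur in $X$, with $P_{[n]}(\tilde X)=P_M(X)$.*

*Proof.* Number the elements of $M$ by $[n]$, let $\varphi(i)$ be the symbol of element $i$, and extend $\varphi$ to words. Put $\tilde X:=\{w\in T_n\mid\varphi(w)\in X\}$. A word $v$ has $\prod_a(M(a))_{|v|_a}$ preimages in $T_n$, so the weights agree.

Two factorisations of a word over $\tilde X$ are mapped by $\varphi$ to the same factorisation over $X$. Since $\varphi$ preserves lengths, they cut the word in the same places. ∎

We shall also use the following averaging identity. Let $X\subseteq T_n$ have lengths at most $m\le n$, and let $B$ be a uniformly random $m$-subset of $[n]$. A codeword $w$ has all its symbols in $B$ with probability $(m)_{|w|}/(n)_{|w|}$, and then $\mu_B(w)=1/(m)_{|w|}$. Hence
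$$\mathbb E\,P_B(X)=P_{[n]}(X).\tag{1}$$

## V. A McMillan-type inequality for urns

**Theorem V.1.** *Let $X$ be a UD code with words of length at most $L$, and let $M$ be an urn of size $n\ge L$. Then*
$$P_M(X)\le1+C\sum_{i=0}^{L-1}\frac1{n-i},\qquad C=10^6 .$$

We have not tried to optimise $C$.

Karush's proof [9] of McMillan's theorem uses that the Kraft sum of a power of a code is the corresponding power of its Kraft sum. For urns this fails completely: if every codeword contains the symbol 1, then $P_{[n]}(X^2)=0$. We shall show that it nearly holds when the code and the urn are chosen together to be extremal. Lemma V.2 will force an extremal code to have short words, and Lemma V.4 will then let us square it.

### A. From long words to short words

We contract a substring of each codeword to a single new symbol. The resulting words contain that symbol exactly once, as the words $a^iba^j$ of [7], [14] contain $b$.

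**Lemma V.2.** *Let $n,r$ be positive integers and $K\ge1$. Suppose that $P_{M'}(Y)\le K$ whenever $\#M'\le n$ and $Y$ is a UD code with lengths at most $\#M'/r$. Then every UD code $X\subseteq T_n$ with lengths at most $L<n$ satisfies*
$$P_{[n]}(X)\le\frac92K\Big(1+3r\ln\frac n{n-L}\Big).$$

*Proof.* Partition $X$ according to the value of $\lfloor 3r\ln\frac n{n-|w|}\rfloor$. There are at most $1+3r\ln\frac n{n-L}$ classes. If the shortest and longest words of a class have lengths $l$ and $l+D$, then
$$\frac D{n-l}\le\ln\frac{n-l}{n-l-D}<\frac1{3r}.$$
So we may assume that all lengths in $X$ lie in $[l,l+D]$, where $3rD\le n-l$, and prove that $P_{[n]}(X)\le\frac92K$.

If $D=0$, the weight is at most 1. If $D>l$, all lengths are at most $2D\le n/r$, and the weight is at most $K$. Assume therefore that $1\le D\le l$, and put
$$h:=l-D+1,\qquad m:=r(3D-1)\le n-h.$$

Let $\star$ be a new symbol. For $u\in T_n$ of length $h$ define
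$$X_u:=\{x\star y\mid xuy\in X\},$$
where $x$ and $y$ may be empty. Since $u$ occurs at most once in a partial permutation, the substitution $\star\mapsto u$ maps $X_u$ injectively into $X$. It would turn two different factorisations over $X_u$ into two different factorisations over $X$. Hence $X_u$ is UD. A codeword $w=xuy$ gives a word of length $t=|w|-h+1\in[D,2D]$.

Choose $u$ uniformly at random. Then choose a uniformly random $m$-set $B$ of symbols of $[n]$ not occurring in $u$. Let $M'$ consist of $B$ and $r$ copies of $\star$. We have $\#M'=3rD\le n$ and $2D\le\#M'/r$, so $P_{M'}(X_u)\le K$ for every outcome.

Let us compute the expectation of $P_{M'}(X_u)$. A codeword $w$ has $t=|w|-h+1$ substrings of length $h$, and each equals $u$ with probability $1/(n)_h$. Given this, the other $t-1$ symbols of $w$ lie in $B$ with probability $(m)_{t-1}/(n-h)_{t-1}$. The contracted word then has weight $r/(m+r)_t$. So $w$ contributes
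$$\frac t{(n)_h}\cdot\frac{(m)_{t-1}}{(n-h)_{t-1}}\cdot\frac r{(m+r)_t}=\mu_{[n]}(w)\cdot\frac{t\,r\,(m)_{t-1}}{(m+r)_t}.$$

The last fraction is $\Pr(Z=1)$, where $Z$ is the number of stars in $t$ draws from $M'$ without replacement. We have $\mathbb EZ=t/(3D)\in[\frac13,\frac23]$ and
$$\mathbb E\,Z(Z-1)=\frac{(t)_2(r)_2}{(m+r)_2}\le(\mathbb EZ)^2.$$
The indicator of $Z=1$ is at least $Z-Z(Z-1)$, so $\Pr(Z=1)\ge\mathbb EZ-(\mathbb EZ)^2\ge\frac29$. Summing over $w$ gives $\frac29P_{[n]}(X)\le K$. ∎

### B. Squaring a code

We need the spectrum of the Kneser graph, which Lovász [11] used to prove the Erdős–Ko–Rado theorem; see also [6] (Ch. 6).

**Proposition V.3.** *Let $2m<n$, and let $(B,B')$ be a uniformly random pair of disjoint $m$-subsets of $[n]$. The real functions on $m$-subsets of $[n]$ have an orthogonal decomposition $V_0\oplus\dots\oplus V_m$. Here $V_0$ consists of the constants, and $V_1$ of the functions $B\mapsto\sum_{a\in B}\gamma_a$ with $\sum_{a\in[n]}\gamma_a=0$. If $F=\sum_jF_j$ with $F_j\in V_j$, then*
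$$\mathbb E\,F(B)F(B')=\sum_{j=0}^m(-1)^j\frac{(m)_j}{(n-m)_j}\,\mathbb E\,F_j(B)^2 .$$

**Lemma V.4.** *Let $X\subseteq T_n$ be UD with lengths at most $L$, where $4L<n$. Put*
$$P:=P_{[n]}(X),\qquad\Delta_a:=P_{[n]\setminus\{a\}}(X)-P,\qquad Q:=\max_{B\subseteq[n],\ \#B=2L}P_B(X).$$
*Then*
$$P_{[n]}(X^2)\ge P^2-\sum_{a=1}^n\Delta_a^2-\Big(\frac{2L}{n-2L}\Big)^3PQ.$$

*Proof.* Take $m=2L$ and $F(B):=P_B(X)$ in Proposition V.3, and write $\theta:=m/(n-m)<1$.

Let $u,v\in X$. The probability that the symbols of $u$ lie in $B$ and those of $v$ lie in $B'$ is $(m)_{|u|}(m)_{|v|}/(n)_{|uv|}$ if $uv\in T_n$, and 0 otherwise. Different pairs $(u,v)$ give different words $uv$, so
$$P_{[n]}(X^2)=\mathbb E\,F(B)F(B').$$

By (1) we have $F_0=P$. The terms with even $j$ in Proposition V.3 are non-negative. For odd $j\ge3$ we have $(m)_j/(n-m)_j\le\theta^3$, and $\sum_j\mathbb EF_j^2=\mathbb EF^2\le PQ$. Therefore
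$$P_{[n]}(X^2)\ge P^2-\theta\,\mathbb EF_1^2-\theta^3PQ.$$

Write $F_1(B)=\sum_{a\in B}\gamma_a$ with $\sum_a\gamma_a=0$. Expanding the square gives $\mathbb EF_1^2=\frac{m(n-m)}{n(n-1)}\sum_a\gamma_a^2$. The indicator of $a\notin B$ lies in $V_0\oplus V_1$, so it is orthogonal to $F_j$ for $j\ge2$. Applying (1) inside $[n]\setminus\{a\}$, we get
$$P+\Delta_a=\mathbb E[F\mid a\notin B]=P-\frac m{n-1}\gamma_a .$$
Hence $\theta\,\mathbb EF_1^2=\frac{n-1}n\sum_a\Delta_a^2$, and the Lemma follows. ∎

### C. An extremal code and urn

**Lemma V.5.** *Let $\beta=4000$. If $X$ is UD with lengths at most $L$, and $\#M=n\ge2L$, then $P_M(X)\le(1+\beta L/n)^2$.*

*Proof.* Fix $N\ge2$. Call a triple $(X,M,L)$ *admissible* if $L$ is a positive integer, $X$ is a UD code over some alphabet with lengths at most $L$, and $2L\le\#M\le N$. Let $E$ be the supremum of
$$\frac{P_M(X)}{(1+\beta L/\#M)^2}$$
over admissible triples. By Lemma IV.1 it suffices to consider the finitely many triples with $M=[n]$ and $X\subseteq T_n$, so one of these attains $E$. Fix it, and suppose for a contradiction that $E>1$. Put
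$$\alpha:=\frac Ln,\qquad\eta:=\frac{\beta\alpha}{1+\beta\alpha},\qquad P:=P_{[n]}(X)=E(1+\beta\alpha)^2 .$$

*The words are short.* By the definition of $E$, the hypothesis of Lemma V.2 holds with $r=\beta$ and $K=4E$. Since $\alpha\le\frac12$, we have $\ln\frac1{1-\alpha}\le2\alpha$. Thus
$$E(1+\beta\alpha)^2\le18E(1+6\beta\alpha)\le108E(1+\beta\alpha).$$
So $1+\beta\alpha\le108$, and
$$\alpha=\frac{\eta(1+\beta\alpha)}\beta\le\frac\eta{30}<\frac1{30}.\tag{2}$$
In particular $n>30L$, and Lemma V.4 applies. We use its notation $\Delta_a$ and $Q$.

*Removing a symbol gains little.* The triple $(X,[n]\setminus\{a\},L)$ is admissible, so
$$P+\Delta_a\le E\Big(1+\frac{\beta L}{n-1}\Big)^2=P\Big(1+\frac\eta{n-1}\Big)^2.$$
As $n>30$ and $\eta<1$, this gives $\Delta_a\le3\eta P/n$. By (1) the numbers $\Delta_a$ sum to zero. Hence
$$\sum_a|\Delta_a|\le6\eta P\qquad\text{and}\qquad\Delta_a\le3\alpha P.\tag{3}$$

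*Removing a symbol loses little.* Let $p_a$ be the total weight, for the urn $[n]$, of the codewords containing $a$. Since $\sum_ap_a\le LP$, some symbol $b$ has $p_b\le\alpha P$. For $a\ne b$, let $M'$ be the urn obtained from $[n]$ by replacing $b$ with a second copy of $a$. For $w\in T_n$ we have
$$\mu_{M'}(w)=(1+|w|_a)(1-|w|_b)\,\mu_{[n]}(w)\ge(1+|w|_a-2|w|_b)\,\mu_{[n]}(w).$$
The triple $(X,M',L)$ is admissible and $\#M'=n$, so extremality gives
$$P\ge P_{M'}(X)\ge P+p_a-2p_b.$$
Thus $p_a\le2\alpha P$ for every $a$, including $a=b$.

Removing $a$ from $[n]$ does not decrease the weight of a word avoiding $a$. So $\Delta_a\ge-p_a\ge-2\alpha P$. Together with (3) this yields
$$\sum_a\Delta_a^2\le3\alpha P\cdot6\eta P=18\alpha\eta P^2.\tag{4}$$

*The square is too heavy.* The triples $(X,B,L)$ with $\#B=2L$ are admissible, so
$$Q\le E(1+\beta/2)^2\le E\beta^2=P\eta^2/\alpha^2.$$
By (2) we have $(2\alpha/(1-2\alpha))^3\le10\alpha^3$. Now Lemma V.4, (4) and (2) give
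$$P_{[n]}(X^2)\ge(1-18\alpha\eta-10\alpha\eta^2)P^2\ge(1-\eta^2)P^2.$$
Since $(1-\eta^2)(1+\beta\alpha)^2=1+2\beta\alpha$, it follows that
$$P_{[n]}(X^2)\ge(1-\eta^2)^2P^2=E^2(1+2\beta\alpha)^2 .$$
But $(X^2,[n],2L)$ is admissible, so $P_{[n]}(X^2)\le E(1+2\beta\alpha)^2$. This contradicts $E>1$. As $N$ was arbitrary, the Lemma is proved. ∎

*Proof of Theorem V.1.* By Lemma IV.1 we may take $M=[n]$ and $X\subseteq T_n$. Put $\sigma:=\sum_{i=0}^{L-1}\frac1{n-i}$, so that $\sigma\ge L/n$.

If $L\le n/\beta$, then Lemma V.5 gives $P_M(X)\le1+3\beta L/n\le1+3\beta\sigma$.

If $n/\beta<L<n$, then $\beta\sigma>1$ and $\ln\frac n{n-L}\le\sum_{i=0}^{L-1}\frac1{n-i-1}\le2\sigma$. By Lemma V.5 we may apply Lemma V.2 with $r=\beta$ and $K=4$. This gives
$$P_M(X)\le18(1+6\beta\sigma)\le126\beta\sigma\le C\sigma.$$

If $L=n$, apply the previous cases to the words of length at most $n-1$. The words of length $n$ add at most 1, which is the last term of $\sigma$. ∎

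**Corollary V.6.** *Let $c:S\to T_k$ be a uniquely decodable permutation code with lengths at most $L\le k$. Then $P_c\le1+CH_k$. If $L\le(1-\delta)k$ with $\delta>0$, then $P_c\le1+CL/(\delta k)$.*

*Proof.* Take $M=[k]$ in Theorem V.1. ∎

## VI. Failure of the exact inequality

The bound in Corollary V.6 cannot be replaced by 1. The binary code in the next proof is Shor's [14]; we only transfer it to permutations.

**Theorem VI.1.** *For every $k\ge15$ there is a uniquely decodable permutation code $c:S\to T_k$ with $P_c=16/15$.*

*Proof.* Let $Y:=\{a^iba^j\mid i\in I,\ j\in J_i\}$, where $I=\{0,3,8,11\}$ and
$$J_0=\{0,1,7,13,14\},\qquad J_3=J_8=\{0,2,4,6\},\qquad J_{11}=\{0,1,2\}.$$
The positive differences in $I$ are $3,5,8,11$, and none of them is a difference within any $J_i$. So once $i$ is known, a sum $j+i'$ with $j\in J_i$ and $i'\in I$ determines both terms. A concatenation of words of $Y$ can therefore be decoded from left to right, one run of $a$'s at a time. Thus $Y$ is UD.

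For the urn with fourteen $a$'s and one $b$, each of the 16 words has weight $1/15$. Lemma IV.1 gives a UD code $X\subseteq T_{15}$ of weight $16/15$.

For $k>15$, let $X'$ consist of the words of $T_k$ which end in a symbol of $[15]$ and become words of $X$ when all larger symbols are deleted. A factorisation over $X'$ is determined by the factorisation over $X$ which it induces, so $X'$ is UD. A permutation of $[k]$ has as many prefixes in $X'$ as its subsequence on $[15]$ has in $X$. Hence $P_{[k]}(X')=16/15$. ∎

For the more restrictive kind of permutation code, the failure is almost as large as the trivial bound $\mathbb P_c\le k$ allows.

**Theorem VI.2.** *The maximum of $\mathbb P_c$ over uniquely decodable codes $c:S\to\mathbb T_k$, with $S$ arbitrary, is $k-\ln k+O(1)$. The same holds for prefix-free codes.*

*Proof.* Let $X=c(S)$ be UD and put $d_l:=1-a_l/l!\ge0$. Fix $l<k$ and let $s$ be the symbol $l+1$. There are no $u,v\in X\cap\mathbb S_l$ with $us\in X$ and $sv\in X$, since $(us)v=u(sv)$. So one of the injections $u\mapsto us$ and $v\mapsto sv$ maps $X\cap\mathbb S_l$ into $\mathbb S_{l+1}\setminus X$. Hence $a_l+a_{l+1}\le(l+1)!$, that is,
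$$(l+1)d_{l+1}+d_l\ge1.$$
Divide by $l+2$ and sum over $l<k$. Each $d_l$ gets a coefficient of at most $\frac l{l+1}+\frac1{l+2}\le1$. Therefore
$$\mathbb P_c=k-\sum_{l=1}^kd_l\le k-H_{k+1}+\tfrac32.$$

Conversely, take all permutations of lengths $2,\dots,k$ in which no proper prefix of length at least 2 is itself a permutation. This code is prefix-free. A random element of $\mathbb S_l$ has its prefix of length $j$ in $\mathbb S_j$ with probability $1/\binom lj$. So for $l\ge2$,
$$d_l\le\sum_{j=2}^{l-1}\binom lj^{-1}\le\frac1l+O(l^{-2}),$$
and $\mathbb P_c\ge k-\ln k-O(1)$. ∎

In particular, the bound $\mathbb P_c\le1$ stated for prefix-free codes in the last corollary of [15] needs prefixes to be compared as patterns. With literal prefixes, the code $\{1,21\}$ already has $\mathbb P_c=3/2$.

## VII. Rearranging codes into prefix-free codes

A code is *commutatively prefix* if its words can be replaced by rearrangements which are distinct and form a prefix-free code. This happens exactly when its weight is at most 1 for every urn; see [2] and, in terms of generating series, [1] (Theorem 14.6.4). The greedy argument behind this criterion extends to several colours.

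**Lemma VII.1.** *Let $X\subseteq A^+$, and for $w\in X$ let $M_w$ be the multiset of symbols of $w$. Then $X$ can be coloured by positive integers so that every colour class is commutatively prefix and each $w$ has colour at most $\lceil P_{M_w}(X)\rceil$. Conversely, for every urn $M$, a partition of $X$ into commutatively prefix codes has at least $P_M(X)$ parts.*

*Proof.* Treat the words in order of non-decreasing length, giving each a colour and a rearrangement. At the word $w$, put $M=M_w$ and $q=\lceil P_M(X)\rceil$, and let $R$ be the number of rearrangements of $w$. There are $qR$ pairs $(i,v)$ with $i\in[q]$ and $v$ a rearrangement of $w$.

An earlier word $u$, with colour $i$ and rearrangement $u'$, rules out the pairs $(i,v)$ in which $u'$ is a prefix of $v$. There are at most $\mu_M(u)R$ of these. In total at most $(P_M(X)-\mu_M(w))R<qR$ pairs are ruled out, so one remains for $w$. No earlier word is longer than $w$, so the rearrangements in each colour stay distinct and prefix-free.

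The converse holds because every part has weight at most 1. ∎

**Corollary VII.2.** *Every UD code, finite or infinite, can be coloured by positive integers so that each colour class is commutatively prefix and each word $w$ has colour at most $2+CH_{|w|}$. In particular, a UD code with lengths at most $L$, where $L\ge2$, is a union of $O(\log L)$ commutatively prefix codes. The implied constant does not depend on the alphabet.*

*Proof.* Only words of length at most $|w|$ contribute to $P_{M_w}(X)$. Theorem V.1 bounds their weight by $1+CH_{|w|}$. Now apply Lemma VII.1. ∎

For comparison, splitting a code by length gives up to $L$ parts.

**Corollary VII.3.** *Let $\#A\ge2$, and let $X\subseteq A^+$ be UD with lengths at most $L$, where $L\ge2$. Then $X$ can be turned into a prefix-free code of the same size by rearranging each word and writing at most $\log_2\ln L+O(1)$ symbols in front of it.*

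*Proof.* Write the colour from Corollary VII.2, as a header of fixed length, in front of the rearranged word. ∎

## VIII. Open problems

For $k\ge15$, the largest value of $P_c$ for a uniquely decodable code in $T_k$ lies between $16/15$ and $1+CH_k$. Is it bounded as $k\to\infty$? By Lemmas IV.1 and VII.1, this holds if and only if every UD code is a union of a bounded number of commutatively prefix codes. By Corollary V.6, unbounded growth could only come from codewords of length $(1-o(1))k$.

Is there a constant $\delta>0$ such that the exact inequality $P_c\le1$ holds for all uniquely decodable codes in $T_k$ with lengths at most $\delta k$?
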